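\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\defeq\coloneqq
\newcommand\E{\mathbb E}
\newcommand\mdp{\mathcal M}
\newcommand\act{\mathrm{Act}}
\newcommand\mecs{\mathrm{MEC}}
\newcommand\stay{\mathsf{stay}}
\newcommand\rec{J_{\mathrm{rec}}}
\newcommand\ind[1]{\mathbf 1_{\{#1\}}}
\newcommand\wh\widehat

\title{A Short Proof of Near-Optimal Sample Complexity\\ for Constrained Recurrence Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constrained recurrence problem asks for a policy of a Markov decision process (MDP) that maximises the probability of visiting one region infinitely often, subject to a lower bound on the same probability for a second region. Wagner, Witzman and Ong showed that $\tilde{\mathcal O}(1/p+B/\epsilon^2)$ generative-model samples per state-action pair suffice, where $p$ bounds the positive transition probabilities inside end components from below and $B$ bounds the transient time. Their proof invokes a sample complexity theorem for constrained average reward. We give a short, self-contained proof of the same guarantee, including its exponential failure probability. One potential function accounts for the end-component structure. One Chernoff bound, propagated through the exponential of the empirical value function, solves the unconstrained problem. Three weighted sums of objective and constraint then solve the constrained problem. The argument needs no variance bounds, covering nets, reward perturbation or primal--dual iteration. The resulting algorithm does not need to know $B$ and returns a mixture of two stationary policies.
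\end{abstract}

\section{Introduction}

Many requirements on a Markov decision process (MDP) say that something must keep happening: a location must be serviced, or a battery recharged, again and again. These are \emph{recurrence} objectives. When two of them compete, it is natural to maximise the probability of one whilst keeping that of the other above a threshold.

\citet{wagner} study this problem when the transition kernel is accessible only through a generative model. Their main theorem states that $N$ samples per state-action pair yield an $\epsilon$-optimal policy except with probability
\begin{equation}\label{eq:goal}
c\,|S||A|\exp(-c'N\epsilon^2/B)+|S|^2|A|\exp(-Np),
\end{equation}
where $c,c'>0$ are universal constants. They recover the maximal end components (MECs), collapse them to obtain a constrained reachability problem, rewrite this as a constrained average-reward problem, and call the algorithm of \citet{wei}. Most of the statistical difficulty lies in that call. It passes to a discounted problem with perturbed rewards, runs a primal--dual iteration, and rests on a hierarchy of Bernstein inequalities.

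We prove \eqref{eq:goal} directly (Theorem~\ref{thm:main}). We keep the first and last steps of their algorithm, which estimate the MECs and lift a policy back to the MDP, and replace the average-reward call by four computations on empirical models. Beyond elementary probability, the only result we quote is the textbook existence of optimal policies for finite discounted MDPs.

\paragraph{Contributions.}
The proof rests on three observations (see also Table~\ref{tab:compare}). First, the transient time bound supplies a potential that drops by at least one in expectation whenever an action outside the MECs is played. This gives both the reduction to MECs and their recovery from samples. Second, as the samples of one state-action pair vary, the recentred empirical value functions are totally ordered. A single Chernoff bound therefore controls all of them, and what it yields is an inequality for the \emph{exponential} of the value function, which telescopes along a run. Third, three suitably chosen weighted sums of the two probabilities suffice to meet the constraint, so we never need accuracy for all weights at once.

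\paragraph{Related Work.}
Collapsing MECs is a standard tool of probabilistic verification \citep{alfaro,ciesinski,forejt11}. Our lifting of policies, the statement of Lemma~\ref{lem:recover} and the sufficiency of mixtures of two stationary policies are from \citet{wagner}; we reprove what we use. The transient time was introduced by \citet{zurek24}, and our potential is a Lyapunov function in the style of \citet{foster}.

Sharp bounds for planning in an empirical model usually combine the total variance argument of \citet{azar} with the leave-one-out construction of \citet{agarwal}, which involves a one-dimensional net. The closest work to Section~\ref{sec:single} is that of \citet{zurek26}. They use monotonicity in the leave-one-out construction to remove the net, and obtain sharp logarithmic factors for unconstrained discounted and weakly communicating MDPs. Lemma~\ref{lem:order} is a monotonicity statement of the same kind. They use monotonicity to derive Bernstein-type inequalities, whose variance terms must then be bounded, whereas we work with exponential moments throughout. Pairing monotonicity with a Chernoff bound recalls the mean estimator of \citet{catoni}, and exponentials of value functions are familiar from risk-sensitive control \citep{howard}.

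For constrained problems, \citet{wei} extend the primal--dual approach of \citet{vaswani}. In its current version, their bound has further logarithmic factors in $1/\epsilon$ and $B$ and assumes a policy-wise variance condition; neither appears here. \citet{wang} learns all weighted sums of discounted rewards simultaneously by chaining, again with further logarithmic factors. When the model is known, \citet{forejt12} solve multi-objective problems through weighted sums. Lemma~\ref{lem:three} is a local, inexact relative of the sandwich approximation of a convex function by its tangents \citep{rote}.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.29\linewidth}}
\toprule
Task & \citet{wagner}, with \citet{wei} & This paper\\
\midrule
Reduction to MECs & Flow equations, embedded chains, bias span bound, passage to discounting & Potential and one telescoping identity\\
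Recovering MECs & Iterated elimination of state-action pairs & Minimise the same potential\\
Estimation error & Perturbation, leave-one-out nets, Bernstein hierarchy, variance bound & One Chernoff bound and the same identity\\
Constraint & Primal--dual iteration on a grid & Three weights\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of \eqref{eq:goal}.}
\label{tab:compare}
\end{table}

\section{Background}\label{sec:back}

Fix an MDP $\mdp=(S,A,\act,s_0,P)$ with finite $S$ and $A$, non-empty sets $\act(s)\subseteq A$ of enabled actions, initial state $s_0$ and kernel $P$. For a kernel $Q$, an enabled pair $e=(s,a)$ and $f:S\to\mathbb R$, write $Q_ef\defeq\sum_{s'}Q(s'\mid s,a)f(s')$. Inequalities between functions are pointwise.

\paragraph{Policies.}
A policy may be randomised and history-dependent. It may also be a \emph{mixture}, which draws one of countably many such policies at the outset and follows it forever. We write $\E^\pi$ for expectation over runs $s_0a_0s_1a_1\cdots$ of $\pi$. Runs are always taken in the true MDP $\mdp$.

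\paragraph{Generative Models.}
The learner knows everything except $P$. For each enabled pair it receives $N$ samples from $P(\cdot\mid s,a)$, all mutually independent. The \emph{empirical kernel} of a set of samples consists of the observed frequencies.

\paragraph{Transient Time.}
A deterministic stationary policy induces a Markov chain on $S$. The \emph{transient time} $B_\mdp$ is the largest expected time for such a chain to hit its set of recurrent states, over all these policies and all starting states. Throughout, $B>0$ is an upper bound on $B_\mdp$.

\paragraph{Maximal End Components.}
An \emph{end component} (EC) $C$ consists of a non-empty set $S_C\subseteq S$ and sets $\act_C(s)\subseteq\act(s)$ for $s\in S_C$, such that the positive-probability transitions of these actions remain in $S_C$ and make it strongly connected. A single state without actions counts as an EC; all other ECs are \emph{proper}. The MECs are the ECs that are maximal under inclusion of states and actions. Since the union of two overlapping ECs is an EC, the MECs partition $S$. We identify a function on the set $\mecs(\mdp)$ of MECs with a function on $S$ that is constant on each MEC, and we write $C_0$ for the MEC of $s_0$.

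An enabled pair $(s,a)$ with $s$ in the MEC $C$ is \emph{internal} if $a\in\act_C(s)$, and is an \emph{exit} of $C$ otherwise. For an exit $e$, we denote this MEC by $C_e$. Finally, $p_\mdp$ is the least positive transition probability of an internal pair.

\section{Constrained Recurrence Problems}\label{sec:setup}

\paragraph{Problem Statement.}
Let $\rec(F,\pi)$ be the probability that a run of $\pi$ visits $F\subseteq S$ infinitely often. Given $F,F'\subseteq S$ and $q\in[0,1]$, the problem is
\begin{equation}\tag{C-Rec}\label{crec}
\max_\pi\ \rec(F,\pi)\quad\text{s.t.}\quad\rec(F',\pi)\ge q .
\end{equation}
A policy $\pi$ is \emph{$\epsilon$-optimal} if $\rec(F',\pi)\ge q-\epsilon$ and $\rec(F,\pi)\ge\rec(F,\pi')-\epsilon$ for every feasible $\pi'$.

\paragraph{Policies as Lines.}
A \emph{line} is an affine function of a \emph{weight} $\lambda\in[0,1]$. Each policy determines a line, and these lines have an upper envelope:
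\[
J^\pi(\lambda)\defeq(1-\lambda)\rec(F,\pi)+\lambda\rec(F',\pi),\qquad h(\lambda)\defeq\sup_\pi J^\pi(\lambda).
\]
Mixing policies takes convex combinations of their lines.

Lines with the same value at $1$ are totally ordered. For continuous $f:[0,1]\to\mathbb R$, let $Z(f,y)$ be the highest line $z\le f$ with $z(1)=y$. It exists as soon as there is one such line, since the admissible values of $z(0)$ form a closed set that is bounded above. Moreover, $Z(f,y)$ \emph{touches} $f$, that is, equals $f$ at some weight. Otherwise we could raise it by a small multiple of $1-\lambda$.

\section{Reducing Constrained Recurrence to a Choice of Exits}\label{sec:reduce}

We first show that a policy only has to decide, for each MEC, which exit to take or whether to stay. The proofs for this and the next two sections are given in full in the appendices.

\paragraph{A Potential.}
The transient time enters the argument only through the next lemma. One may think of $T(C)$ as the largest expected number of exits that can be played starting from $C$.

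\begin{lemma}[Potential]\label{lem:potential}
There is $T:\mecs(\mdp)\to[0,B]$ with $T(C_e)\ge1+P_eT$ for every exit $e$.
\end{lemma}

Let $x^\pi_e$ be the expected number of times that $\pi$ plays the exit $e$. A function on MECs can change along a run only when an exit is played, which gives the following identity.

\begin{lemma}[Telescoping]\label{lem:telescope}
For every policy $\pi$ we have $\sum_ex^\pi_e\le B$. Almost surely the run eventually remains in one proper MEC $C_\infty$, and for every $f:\mecs(\mdp)\to\mathbb R$,
\begin{equation}\label{eq:telescope}
\E^\pi f(C_\infty)-f(C_0)=\sum_{\text{exits }e}x^\pi_e\,\bigl(P_ef-f(C_e)\bigr).
\end{equation}
\end{lemma}

\paragraph{Plans and Menus.}
The \emph{choices} of a MEC are its exits and, if it is proper, the symbol $\stay$. A \emph{plan} $\sigma$ selects one choice for each MEC. We identify it with the following stationary policy, its \emph{lift}: in a state $s$ of the MEC $C$, play $a$ if $\sigma(C)=(s,a)$, and otherwise play a uniformly random action of $\act_C(s)$.

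A \emph{menu} $K$ assigns to each MEC $C$ a non-empty set $K(C)$ of its choices. A policy \emph{follows} $K$ if, almost surely, each exit $e$ that it plays lies in $K(C_e)$, and $\stay\in K(C_\infty)$. Menus let us treat optimisation and evaluation together. For the former we use the \emph{full} menu of all choices, which every policy follows. For the latter we use the menu that offers only the choices of one plan.

\paragraph{Values.}
Staying in $C$ is worth $r_\lambda(C)\defeq(1-\lambda)\ind{S_C\cap F\ne\emptyset}+\lambda\ind{S_C\cap F'\ne\emptyset}$. Given a kernel $Q$, a menu $K$ and a weight $\lambda$, define an operator on functions $W:\mecs(\mdp)\to\mathbb R$ by
\[
(LW)(C)\defeq\max_{e\in K(C)}
\begin{cases}
r_\lambda(C)&\text{if }e=\stay,\\
Q_eW&\text{otherwise.}
\end{cases}
\]
It is monotone and continuous, and $L(W+d)\le LW+d$ for constants $d\ge0$. The iterates $L^k0$ take values in $[0,1]$ and increase to a fixed point $V$, which we call the \emph{value} of $(Q,K,\lambda)$. A plan is \emph{greedy} if it attains the maximum in $(LV)(C)$ for every $C$.

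\begin{lemma}[Comparison]\label{lem:compare}
Let $V$ be the value of $(Q,K,\lambda)$, for any kernel $Q$. If $\pi$ follows $K$, then
\[
Q_eV\le V(C_e)\ \text{ whenever }x^\pi_e>0,\qquad\text{and}\qquad J^\pi(\lambda)\le\E^\pi V(C_\infty).
\]
Every greedy plan follows $K$ and satisfies both with equality.
\end{lemma}

\paragraph{Sufficient Policy Classes.}
Taking $Q=P$ shows that nothing is lost by restricting to mixtures of plans.

\begin{lemma}[Two Plans]\label{lem:two}
We have $h=\max_\sigma J^\sigma$, where $\sigma$ ranges over all plans. If $\Sigma$ is a non-empty set of plans and $z\le\max_{\sigma\in\Sigma}J^\sigma$ is a line, then $J^\pi\ge z$ for a mixture $\pi$ of at most two plans in $\Sigma$.
\end{lemma}

In particular, $h$ is convex and continuous. Suppose that \eqref{crec} is feasible. For every feasible $\pi'$, the line with values $J^{\pi'}(0)$ at $0$ and $q$ at $1$ lies below $h$. Hence
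\[
z^*\defeq Z(h,q)
\]
exists, and $z^*(0)\ge\rec(F,\pi')$ for all feasible $\pi'$. By Lemma~\ref{lem:two}, some mixture $\pi^*$ of at most two plans has $J^{\pi^*}\ge z^*$, and it is therefore optimal. Likewise,
\begin{equation}\label{eq:suffices}
\text{every policy $\pi$ with }J^\pi\ge z^*-\epsilon\text{ is $\epsilon$-optimal.}
\end{equation}

\section{Warm-Up: Learning for a Single Weight}\label{sec:single}

In this section the MECs are known, a menu $K$ and a weight $\lambda$ are fixed, and $\wh P$ is the empirical kernel of a \emph{batch} of $n$ samples per pair. Let $\wh V$ be the value of $(\wh P,K,\lambda)$. We cannot apply a concentration inequality to $\wh P_e\wh V$ directly, because $\wh V$ depends on the samples at $e$. However, this dependence is monotone.

\begin{lemma}[Ordering]\label{lem:order}
Let $V$ and $V'$ be the values for two kernels that differ only at the exit $e$. If $V'(C_e)\ge V(C_e)$, then $V'-V'(C_e)\le V-V(C_e)$.
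\end{lemma}

In a totally ordered family of functions, it is enough to apply a Chernoff bound to the largest bad member. For $\theta$ of order $\alpha$, this shows that $\exp(\theta\wh V)$ loses $\mathcal O(\alpha^2/B)$ in expectation at each exit of a greedy plan. By \eqref{eq:telescope} it loses $\mathcal O(\alpha^2)$ over the whole run. Expanding the exponential and dividing by $\theta$ leaves an error of order $\alpha$.

\begin{proposition}\label{prop:single}
Let $\alpha\in(0,1]$ and $\delta\defeq2|S||A|\exp(-n\alpha^2/(9B))$. With probability at least $1-\delta$, every policy $\pi$ that follows $K$ and every plan $\sigma$ that is greedy for $(\wh P,K,\lambda)$ satisfy
\[
J^\pi(\lambda)-\alpha\ \le\ \wh V(C_0)\ \le\ J^\sigma(\lambda)+\alpha .
\]
\end{proposition}

\paragraph{Optimisation and Evaluation.}
Write $\wh h(\lambda)$ for $\wh V(C_0)$ under the full menu, and $\wh J^\sigma(\lambda)$ for $\wh V(C_0)$ under the menu of a plan $\sigma$. We extend $\wh J$ linearly to mixtures of plans. The function $\wh h$ is convex and $1$-Lipschitz, each $\wh J^\sigma$ is a line, and $\wh J^\sigma\le\wh h$. Indeed, these properties hold at every MEC for the iterates $L^k0$ by induction, and they pass to the limit. We use Proposition~\ref{prop:single} in two ways.
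\begin{enumerate}
\item For a fixed weight $\lambda$, with probability at least $1-\delta$ the batch is \emph{accurate at $\lambda$}. This means that $|\wh h(\lambda)-h(\lambda)|\le\alpha$ and that every greedy plan for the full menu has $J^\sigma(\lambda)\ge h(\lambda)-2\alpha$.
\item For a fixed plan $\sigma$, with probability at least $1-2\delta$ the batch is \emph{accurate for $\sigma$}. This means that $|\wh J^\sigma-J^\sigma|\le\alpha$ on $[0,1]$. To see this, apply the proposition at $\lambda=0$ and $\lambda=1$, noting that $\sigma$ is greedy for its own menu.
\end{enumerate}

\section{Learning Constrained Recurrence from a Generative Model}\label{sec:rl}

It remains to find the MECs and to decide which weights to use.

\paragraph{Recovering MECs.}
Every exit lowers the potential with probability at least $1/B$. Once such a transition has been observed for each exit, an empirical EC cannot contain an exit at a state where its potential is least. This traps it inside a true MEC.

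\begin{lemma}\label{lem:recover}
Let $p\le p_\mdp$. With probability at least $1-|S||A|\exp(-N/B)-|S|^2|A|\exp(-Np)$, the empirical kernel of all $N$ samples has the same MECs as $P$, with the same actions.
\end{lemma}

\paragraph{Choosing the Weights.}
A union bound over a grid of weights would multiply the failure probability by a power of $1/\epsilon$, which \eqref{eq:goal} does not allow. Instead, we estimate $z^*$ by a line $z$ and locate an interval on which $g=h-z$ is small. An approximate tangent at its midpoint serves the whole interval, and approximate tangents at its ends serve the weights outside it.

\begin{lemma}[Three Tangents]\label{lem:three}
Let $\alpha>0$, let $g:[0,1]\to[0,\infty)$ be continuous with $\min g\le2\alpha$, and suppose that
\begin{equation}\label{eq:levels}
\{g\le4\alpha\}\subseteq[u,v]\subseteq\{g\le7\alpha\}.
\end{equation}
For each $w\in\{u,\frac{u+v}2,v\}$, let $\ell_w\le g$ be a line with $\ell_w(w)\ge g(w)-2\alpha$. Then $\max_w\ell_w\ge-11\alpha$ on $[0,1]$.
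\end{lemma}

\begin{algorithm}[t]
\caption{Learning \eqref{crec} with three weights}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(S,A,\act,s_0)$, $N$ samples per pair, sets $F,F'$, threshold $q$, accuracy $\epsilon$
\STATE Compute the MECs of the empirical kernel of all samples, and use them below
\STATE Set $\alpha\gets\epsilon/15$ and form four disjoint batches of $n=\lfloor N/4\rfloor$ samples per pair
\STATE $z\gets Z(\wh h_1-\alpha,\ q-2\alpha)$
\STATE $[u,v]\gets\{\lambda\in[0,1]\mid\wh h_2(\lambda)\le z(\lambda)+5\alpha\}$
\STATE For each $w\in\{u,\frac{u+v}2,v\}$, let $\sigma_w$ be a greedy plan for $\wh P_3$, the full menu and weight $w$
\RETURN a mixture $\pi$ of at most two of the plans $\sigma_w$ with $\wh J^\pi_4\ge z-12\alpha$
\end{algorithmic}
\end{algorithm}

\paragraph{The Algorithm and Its Guarantee.}
Algorithm~\ref{alg} spends one batch on each of four tasks: finding the line, finding the interval, finding three plans, and mixing them. Subscripts indicate the batch. Ties are broken by a fixed rule, and if a requested object does not exist, an arbitrary plan is returned. Each batch has to be accurate only for a constant number of weights and plans, all determined by $\mdp$ and the earlier batches. This yields the main theorem.

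\begin{theorem}[Sample Complexity]\label{thm:main}
Suppose that $B_\mdp\le B$ and $p_\mdp\ge p$. Let $F,F'\subseteq S$ and $q\in[0,1]$ be such that \eqref{crec} is feasible, and let $\epsilon\in(0,1)$. Then the output of Algorithm~\ref{alg} is $\epsilon$-optimal with probability at least
\[
1-37\,|S||A|\exp\!\Bigl(-\frac{N\epsilon^2}{16200\,B}\Bigr)-|S|^2|A|\exp(-Np).
\]
\end{theorem}

This is \eqref{eq:goal} under the hypotheses of \citet{wagner}, and it gives their sample complexity of $\tilde{\mathcal O}(1/p+B/\epsilon^2)$ per pair. The output is a mixture of at most two stationary policies, and neither $B$ nor $p$ is an input. We have not optimised the constants.

\section{Concluding Remarks}

The sample complexity bound for constrained recurrence can be proved without average-reward theory. Once the potential is available, identity \eqref{eq:telescope} does most of the work. Applied to the true value it yields optimal policies, and applied to the exponential of the empirical value it yields the rate $B/\epsilon^2$.

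\paragraph{Limitations.}
Our guarantee concerns Algorithm~\ref{alg}; we make no claim about the average-reward routine that it replaces. The lower bounds of \citet{wagner} are separate results, which we have not revisited. Lemma~\ref{lem:three} is one-dimensional and so covers a single constraint, as in \eqref{crec}.

\appendix

\section{Supplementary Materials for Section~\ref{sec:reduce}}

We quote one standard fact \citep[Section~6.2]{puterman}. In a finite MDP with rewards $R$ and discount factor $\gamma\in(0,1)$, the optimal discounted value $U$ satisfies $U(s)=\max_{a\in\act(s)}\{R(s,a)+\gamma P_{(s,a)}U\}$, and a deterministic stationary policy attains it from every state.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $R$ be $1$ on exits and $0$ on internal pairs, and let $T_\gamma$ be the optimal discounted value. A recurrent class of a deterministic stationary policy, with the actions played there, is an EC. Such a policy thus plays exits only before it hits a recurrent state, so $0\le T_\gamma\le B$. As $\gamma\uparrow1$, the functions $T_\gamma$ increase to some $T:S\to[0,B]$, and $T(s)\ge R(s,a)+P_{(s,a)}T$ for all enabled pairs.

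It remains to see that $T$ is constant on each MEC $C$. If $s$ minimises $T$ over $S_C$ and $(s,a)$ is internal, then $T(s)\ge P_{(s,a)}T$ forces every successor of $(s,a)$ to be a minimiser too. By strong connectivity, all states of $C$ are minimisers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:telescope}]
Let $x_{e,t}$ be the expected number of plays of $e$ in the first $t$ steps. Internal pairs do not change $f$, so summing the expected increments gives
\[
\E^\pi f(s_t)-f(s_0)=\sum_{\text{exits }e}x_{e,t}\bigl(P_ef-f(C_e)\bigr).
\]
For $f=T$ this yields $\sum_ex_{e,t}\le B$ for all $t$, and so $\sum_ex^\pi_e\le B$. Almost surely, therefore, only internal pairs are played from some time on, and the run remains in one proper MEC. Letting $t\to\infty$ gives \eqref{eq:telescope} by bounded convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
If $\pi$ follows $K$, then $V=LV$ gives $Q_eV\le V(C_e)$ whenever $x^\pi_e>0$, and $r_\lambda(C_\infty)\le V(C_\infty)$ almost surely. Every state visited infinitely often lies in $C_\infty$, so
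\begin{equation}\label{eq:chain}
J^\pi(\lambda)\le\E^\pi r_\lambda(C_\infty)\le\E^\pi V(C_\infty).
\end{equation}
Now let $\sigma$ be a greedy plan. Its exits lie in $K$ and satisfy $Q_eV=V(C_e)$ by definition. Its lift induces a finite Markov chain, so the states visited infinitely often almost surely form a recurrent class. As only finitely many exits are played, the lift prescribes no exit in this class. It therefore gives positive probability to every internal action there, and by strong connectivity the class is the whole state set of $C_\infty$. This makes the first inequality in \eqref{eq:chain} an equality. It also shows that $\sigma(C_\infty)=\stay$. Hence $\sigma$ follows $K$, and by greediness the second inequality is an equality too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $V$ be the value for $P$, the full menu and $\lambda$. Lemma~\ref{lem:compare} and \eqref{eq:telescope} give $J^\pi(\lambda)\le V(C_0)$ for every policy, with equality for a greedy plan. This proves the first claim.

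For the second, let $w$ minimise $G\defeq\max_{\sigma\in\Sigma}(J^\sigma-z)\ge0$. If $w<1$, one of the lines $J^\sigma-z$ agrees with $G$ just to the right of $w$, and its slope is non-negative. If $w>0$, one agrees with $G$ just to the left, and its slope is non-positive. When $w\in\{0,1\}$, the single line so obtained is at least $G(w)$ on $[0,1]$. Otherwise some convex combination of the two lines is the constant $G(w)$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:single}}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Let $L,L'$ be the two operators and $d\defeq V'(C_e)-V(C_e)\ge0$. We show by induction that $W_k\defeq(L')^k0\le V+d$. This is clear for $k=0$. At $C_e$ it holds for all $k$, because $W_k(C_e)\le V'(C_e)=V(C_e)+d$. At every other MEC the two operators agree, so there $W_{k+1}=LW_k\le L(V+d)\le V+d$. In the limit, $V'\le V+d$, which is the claim.
\end{proof}

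\begin{proof}[Proof of Proposition~\ref{prop:single}]
Put $\eta\defeq\alpha/3$ and $\kappa\defeq\eta^2/B$. For an exit $e$ and $\theta\in\{-\eta,\eta\}$, let $f\defeq\theta(\wh V-\wh V(C_e))$. We claim that the implication
\begin{equation}\label{eq:onestep}
\wh P_ef\ge0\quad\Longrightarrow\quad P_e\exp(f)>\exp(-\kappa)
\end{equation}
fails with probability at most $\exp(-n\kappa)$.

Condition on the samples of all pairs other than $e$. As the samples $Y_1,\dots,Y_n$ at $e$ range over $S^n$, the function $f$ ranges over a finite family, which is totally ordered by Lemma~\ref{lem:order}. Let $\bar f$ be its largest member with $P_e\exp(\bar f)\le\exp(-\kappa)$; if there is none, \eqref{eq:onestep} cannot fail. Whenever \eqref{eq:onestep} fails we have $f\le\bar f$, and hence $\wh P_e\bar f\ge0$. Since $\bar f$ does not depend on $Y_1,\dots,Y_n$, Markov's inequality bounds the conditional probability of this event by
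\[
\E\exp\Bigl(\sum_{i=1}^n\bar f(Y_i)\Bigr)=\bigl(P_e\exp(\bar f)\bigr)^n\le\exp(-n\kappa).
\]
This proves the claim. With probability at least $1-\delta$, then, \eqref{eq:onestep} holds for all exits and both signs. We fix such a batch.

Let either $\theta=-\eta$ and $\pi$ be a policy that follows $K$, or $\theta=\eta$ and $\pi$ be a greedy plan. In both cases, Lemma~\ref{lem:compare} shows that the premise of \eqref{eq:onestep} holds whenever $x^\pi_e>0$. For these exits, the function $\varphi\defeq\exp(\theta(\wh V-\wh V(C_0)))\le2$ satisfies
\[
P_e\varphi-\varphi(C_e)\ \ge\ (\exp(-\kappa)-1)\,\varphi(C_e)\ \ge\ -2\kappa .
\]
Apply Lemma~\ref{lem:telescope} to $\varphi$, and then use $\exp(t)\le1+t+t^2$ for $|t|\le1$:
\[
1-2\kappa B\ \le\ \E^\pi\varphi(C_\infty)\ \le\ 1+\theta\bigl(\E^\pi\wh V(C_\infty)-\wh V(C_0)\bigr)+\eta^2 .
\]
Thus $\theta\bigl(\E^\pi\wh V(C_\infty)-\wh V(C_0)\bigr)\ge-3\eta^2=-\eta\alpha$. By Lemma~\ref{lem:compare}, this gives $J^\pi(\lambda)\le\wh V(C_0)+\alpha$ in the first case and $J^\pi(\lambda)\ge\wh V(C_0)-\alpha$ in the second.
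\end{proof}

\section{Supplementary Materials for Section~\ref{sec:rl}}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
For every exit $e$, Lemma~\ref{lem:potential} gives $1\le T(C_e)-P_eT\le B\cdot P_e\ind{T<T(C_e)}$. An outcome of probability $\beta$ is missed by $N$ samples with probability at most $\exp(-N\beta)$. So, with the stated probability, every exit has an observed successor of smaller potential, and every positive-probability transition of an internal pair is observed. Assume this. As all observed transitions have positive probability, every true MEC is an empirical EC.

Conversely, let $D$ be an empirical EC, and let $C$ be a true MEC of least potential among those that meet $S_D$. No action of $D$ at a state of $S_D\cap S_C$ is an exit, since it would have an observed successor in $S_D$ of smaller potential. These actions therefore belong to $C$, and the transitions of $D$ cannot leave $S_D\cap S_C$. By strong connectivity, $D$ is contained in $C$. The maximal empirical ECs are thus exactly the true MECs.
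\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $m\defeq(u+v)/2$. If $\lambda\in[u,v]$, then also $2m-\lambda\in[u,v]$, and
\[
\ell_m(\lambda)=2\ell_m(m)-\ell_m(2m-\lambda)\ge-4\alpha-7\alpha .
\]
Suppose that $u>0$. Then $g(u)\ge4\alpha$ by \eqref{eq:levels} and continuity. A minimiser $\lambda^*$ of $g$ has $g(\lambda^*)\le2\alpha$, so it lies in $(u,v]$. Since $\ell_u(u)\ge2\alpha\ge g(\lambda^*)\ge\ell_u(\lambda^*)$, the line $\ell_u$ is non-increasing, and $\ell_u\ge2\alpha$ on $[0,u]$. Symmetrically, if $v<1$, then $\ell_v\ge2\alpha$ on $[v,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyse the algorithm when it is given the true MECs in place of its first line. The batches are independent, so we may apply Proposition~\ref{prop:single} to each batch conditionally on the earlier ones. Recall $z^*$ and $\pi^*$ from Section~\ref{sec:reduce}.

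\emph{Batch 1.} The line $z^+\defeq Z(h,q-2\alpha)$ exists because $z^*-2\alpha\le h$. It touches $h$ at some weight $\lambda^+$, and $\lambda^+<1$ since $h(1)\ge q$. Except with probability $5\delta$, the batch is accurate at $\lambda^+$ and for the plans in $\pi^*$. Then $\wh h_1\ge\wh J_1^{\pi^*}\ge z^*-\alpha$, so $z$ exists and $z\ge z^*-2\alpha$. Moreover,
\[
z(\lambda^+)\le\wh h_1(\lambda^+)-\alpha\le h(\lambda^+)=z^+(\lambda^+).
\]
As $z(1)=z^+(1)$, it follows that $z\le z^+\le h$. The continuous convex function $g\defeq h-z$ is therefore non-negative. It is at most $2\alpha$ at a weight $\lambda^*$ where $z^*$ touches $h$.

\emph{Batch 2.} Being convex, $g$ takes the value $7\alpha>\min g$ at no more than two weights. Except with probability $4\delta$, the batch is accurate at these weights and at both ends of the interval $\{g\le4\alpha\}$. At the two ends we have $\wh h_2-z\le5\alpha$, so by convexity of $\wh h_2$ the set $[u,v]$ is a closed interval containing $\{g\le4\alpha\}$. Where $g=7\alpha$ we have $\wh h_2-z\ge6\alpha$. Thus $[u,v]$ contains $\lambda^*$ but no weight with $g=7\alpha$, and \eqref{eq:levels} follows from the intermediate value theorem.

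\emph{Batch 3.} Except with probability $3\delta$, the batch is accurate at $u$, $(u+v)/2$ and $v$. Lemma~\ref{lem:three} then applies to the lines $\ell_w\defeq J^{\sigma_w}-z$ and gives $\max_wJ^{\sigma_w}\ge z-11\alpha$. By Lemma~\ref{lem:two}, some mixture $\pi'$ of at most two of these plans has $J^{\pi'}\ge z-11\alpha$.

\emph{Batch 4.} Except with probability $6\delta$, the batch is accurate for all three plans. Then $\pi'$ passes the test in the last line of the algorithm. Any mixture $\pi$ that passes it satisfies
\[
J^\pi\ge z-13\alpha\ge z^*-15\alpha=z^*-\epsilon,
\]
and is $\epsilon$-optimal by \eqref{eq:suffices}.

\emph{Total failure probability.} If $\mdp$ has no exit, the batches are never consulted and all estimates are exact, so none of these steps can fail. Otherwise $B\ge1$ by Lemma~\ref{lem:potential}, and the theorem is vacuous unless $N\ge4$. In that case $n\ge N/8$, and the four steps fail with total probability at most
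\[
18\delta\le36\,|S||A|\exp\!\Bigl(-\frac{N\epsilon^2}{16200\,B}\Bigr).
\]
On the event of Lemma~\ref{lem:recover}, the actual algorithm has the same output as the one just analysed. A union bound with the failure probability of that lemma completes the proof.
\end{proof}

\end{document}
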